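# A sharp Gaussian growth threshold for an adaptive projection and contraction algorithm on bounded feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far global Lipschitz continuity can be relaxed in the two adaptive inertial algorithms of Tan and Li when the feasible set is bounded. For operators that are pseudomonotone near the feasible set and satisfy a weak closedness condition, the projection and contraction algorithm converges strongly if the Lipschitz constant on the ball of radius $r$ is $O(e^{ar^2})$ with $a$ below an explicit threshold. The threshold depends on the feasible set through the largest mean of its support function along closed curves on the unit sphere. In two parameter regimes, which include the standard power-law choices, we construct divergent examples for every $a$ above the threshold and every bounded feasible set with more than one point in dimension at least two. For balls centred at the origin, the examples are pseudomonotone on the whole space. The subgradient extragradient algorithm admits no such relaxation: on compact sets and balls it can diverge for convex gradients whose Lipschitz constants grow arbitrarily slowly.

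**Keywords:** Variational inequality problem; projection and contraction method; adaptive step size; local Lipschitz continuity; counterexample

**Mathematics Subject Classifications:** 47J20; 47J25; 65K15

## 1. Introduction

This paper asks how fast an operator may grow outside a bounded feasible set before an adaptive projection algorithm fails. Let $C$ be a bounded, closed and convex subset of a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. We consider the problem

$$\text{find }x^*\in C\text{ such that }\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C,\tag{VIP}$$

with solution set $\mathrm{VI}(C,A)$.

Projection and contraction methods go back to He [2], Sun [3], and Solodov and Tseng [4]. Dong et al. [6] combined them with the subgradient extragradient method [5]. Yang and Liu [7] avoided line searches by updating the step size from the last difference quotient, and Liu and Yang [8] allowed summable increases. Tan and Li [1] joined these ideas with inertia and an anchor at the origin. Their two schemes are recalled below.

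> **Algorithm 1.1** (Algorithm 3.2 of [1]). Take $\tau,\lambda_1>0$, $\kappa\in(0,1)$, $\sigma\in(0,2)$ and $x_0,x_1\in\mathcal H$.
>
> **Step 1.** Set $w_n=(1-\theta_n)\big(x_n+\pi_n(x_n-x_{n-1})\big)$, where $\pi_n(v)$ is the projection of $\tau v$ onto the ball $\{\|x\|\le\epsilon_n\}$.
>
> **Step 2.** Set $y_n=P_C(w_n-\lambda_nAw_n)$, and stop if $y_n=w_n$. Otherwise, with $1/0=\infty$, put
> $$q_n=\frac{\lambda_n\|Aw_n-Ay_n\|}{\|w_n-y_n\|},\qquad \lambda_{n+1}=\min\Big\{\frac{\kappa\delta_n\lambda_n}{q_n},\ \xi_n\lambda_n+\rho_n\Big\}.\tag{1}$$
>
> **Step 3.** Set $x_{n+1}=w_n-\sigma d_n\eta_n$, where
> $$\eta_n=w_n-y_n-\lambda_n(Aw_n-Ay_n),\qquad d_n=\langle w_n-y_n,\eta_n\rangle/\|\eta_n\|^2 .$$

> **Algorithm 1.2** (Algorithm 3.1 of [1]). Proceed as above, but set $x_{n+1}=P_{H_n}(w_n-\sigma\lambda_nd_nAy_n)$, where
> $$H_n=\{x:\langle w_n-\lambda_nAw_n-y_n,\ x-y_n\rangle\le0\}.$$

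The parameter $\beta$ of [1] has been absorbed. Our $\lambda_n,\kappa,\rho_n$ are $\beta\chi_n,\beta\mu,\beta\rho_n$ there, and in Algorithm 1.2 our $\sigma$ is their $\sigma/\beta$. We put $d_n=0$ if $\eta_n=0$, which does not occur in our counterexamples. Convergence statements concern runs that do not stop.

Tan and Li proved strong convergence to the minimum-norm solution when $A$ is pseudomonotone and Lipschitz continuous on all of $\mathcal H$ and sequentially weakly continuous on $C$. Their own Example 4.2 is not globally Lipschitz continuous. Moreover, (VIP) involves only the values of $A$ on $C$, so one might expect Lipschitz continuity on bounded sets to suffice. Local Lipschitz continuity does suffice for the methods of Malitsky [9] and Ou et al. [10] on finite-dimensional monotone problems. On the negative side, the closest result we know is that of Malitsky and Mishchenko [11, Theorem 1], where a gradient method diverges because its step sizes may grow without restriction. Rule (1) excludes that mechanism. In our examples the step sizes tend to zero while the iterates escape.

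Our contributions are as follows. Put $c=\log(1/\kappa)$, and let $\omega$ be the *loop radius* of $C$ defined in Section 2.

1. Under Conditions (C1)–(C4) below, Algorithm 1.1 converges when the Lipschitz constant on the ball of radius $r$ is $O(e^{ar^2})$ with $a<(2-\sigma)^2c/\omega^2$. If $\rho_n\equiv0$ or $\sigma=1$, the bound improves to $(1+2\alpha)(2-\sigma)c/(\sigma\omega^2)$, where $\alpha=\liminf n\theta_n$ (Theorem 3.1).
2. Both constants are optimal for every feasible set satisfying (C1). The first is optimal when $\sigma\ne1$, $\rho_n$ decays at most polynomially and $\theta_n\log^2n\to0$. The second is optimal when $n\theta_n$ has a finite limit (Theorem 3.2).
3. For Algorithm 1.2, no unbounded growth can be allowed on a feasible set that has a nonzero point of maximal norm, even for gradients of convex functions (Theorem 3.3).

Section 2 introduces the loop radius. Section 3 proves the three theorems, Section 4 evaluates the thresholds in examples, and Section 5 concludes.

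## 2. Preliminaries

An operator $A$ is *pseudomonotone on* $U$ if $\langle Ax,z-x\rangle\ge0$ implies $\langle Az,z-x\rangle\ge0$ for all $x,z\in U$. If $A$ is continuous and pseudomonotone on $C$, Minty's lemma gives

$$\mathrm{VI}(C,A)=\{z\in C:\langle Ax,x-z\rangle\ge0\ \ \forall x\in C\},\tag{2}$$

so this set is closed and convex. Let $L_A(r)$ be the Lipschitz constant of $A$ on $\{\|x\|\le r\}$, and define

$$\Gamma(A)=\limsup_{r\to\infty}r^{-2}\log\big(1+L_A(r)\big).$$

**Lemma 2.1.** *The following hold for nonnegative sequences.*

(i) ([13]) *If $\lambda_{n+1}\le\xi_n\lambda_n+\rho_n$, $\xi_n\ge1$ and $\sum(\xi_n-1+\rho_n)<\infty$, then $\lambda_n$ converges.*

(ii) ([14]) *If $a_{n+1}\le(1-\theta_n)a_n+\theta_nb_n$, where $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $b_n$ is real with $\limsup b_n\le0$, then $a_n\to0$.*

(iii) *If $b\ge0$ and $R_{n+1}\le(1-b/n)R_n+G$ for large $n$, then $\limsup R_n/n\le G/(1+b)$. The reversed inequality gives $\liminf R_n/n\ge G/(1+b)$.*

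For (iii), note that $z_n=R_n-nG/(1+b)$ satisfies $z_{n+1}\le(1-b/n)z_n$, or its reverse.

Assume now that $\dim\mathcal H\ge2$ and that $C$ has more than one point. Write

$$h(v)=\max_{y\in C}\langle y,v\rangle,\qquad M=\sup_{y\in C}\|y\|,$$

and let $\operatorname{rad}C$ be the circumradius of $C$. A *path* is a curve on the unit sphere of $\mathcal H$ that consists of finitely many great-circle arcs and is parametrized by length. The *loop radius* of $C$ is

$$\omega=\sup\Big\{\frac1\ell\int_0^\ell h(\dot g(s))\,ds:\ g\text{ is a closed path of length }\ell>0\Big\}.$$

**Lemma 2.2.** *We have $\frac12\operatorname{diam}C\le\omega\le\operatorname{rad}C$. If $C$ is centrally symmetric or $\dim\mathcal H=2$, then $\omega=\frac12\operatorname{diam}C$. If $C$ lies in a closed hyperplane or $\dim\mathcal H=\infty$, then $\omega=\operatorname{rad}C$.*

**Proof.** If $z$ is the circumcentre of $C$, then $h(\dot g)\le\langle z,\dot g\rangle+\operatorname{rad}C$, and $\int\dot g=0$. This gives the upper bound.

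Let $E\subset C$ be finite with at least two points, and suppose that a unit vector $e$ is orthogonal to $E-E$. The circumcentre of $E$ is a convex combination $z=\sum\alpha_iy_i$ of points $y_i\in E$ with $\|y_i-z\|=\operatorname{rad}E$. The vectors $v_i=\alpha_i(y_i-z)$ sum to zero, and

$$\sum h(v_i)\ge\sum\langle y_i-z,v_i\rangle=\operatorname{rad}E\,\sum\|v_i\|.$$

Project the closed polygon with initial vertex $e$ and sides $\varepsilon v_i$ radially onto the sphere, and let $\varepsilon\to0$. This yields $\omega\ge\operatorname{rad}E$.

Two-point sets give the lower bound, which equals the upper bound for symmetric $C$. In the last assertion every finite $E$ is admissible, and $\sup_E\operatorname{rad}E=\operatorname{rad}C$ by weak compactness of closed balls.

Finally, let $\dim\mathcal H=2$. Pair the opposite passages of a closed path over each point of the circle. What remains is an integer number of full turns, on which we pair antipodal points. Each pair contributes $h(v)+h(-v)\le\operatorname{diam}C$, so $\omega\le\frac12\operatorname{diam}C$. ∎

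The function $f$ in the next proof is an instance of Mañé's action potential [12], with $\omega$ as the critical value.

**Lemma 2.3.** *Let $k>0$. There is a Lipschitz function $F$ with $F(0)=0$ such that $\Phi(x)=\|x\|^2-2F(x)$ has the following property. If*

$$\|w+\Delta\|^2\le\|w\|^2+2h(\Delta)-k\|\Delta\|^2,\tag{3}$$

*then $\Phi(w+\Delta)\le\Phi(w)+\omega^2/k+O(1/\|w\|)$ as $\|w\|\to\infty$, uniformly in $\Delta$.*

**Proof.** Fix a unit vector $e_0$. Let $f(e)$ be the supremum of $\int(h(\dot g)-\omega)\,ds$ over paths from $e_0$ to $e$. The integrand has modulus at most $2M$, and the integral over a closed path is nonpositive. Closing a path by an arc therefore shows that $|f|\le2\pi M$.

Appending a shortest arc from $e$ to $e'$ shows that $f$ is Lipschitz. Since $h$ is sublinear, it also shows that

$$f(e')-f(e)\ge h(e'-e)-\omega\big(\|e'-e\|+\|e'-e\|^2\big).\tag{4}$$

Put $F(x)=\|x\|f(x/\|x\|)$ and $F(0)=0$, and let $K$ be the Lipschitz constant of $F$.

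Write $w=re$ and $w+\Delta=r'e'$ with unit vectors $e,e'$. By (3),

$$\Phi(w+\Delta)-\Phi(w)\le r'^2-r^2+2K\|\Delta\|\le2(M+K)\|\Delta\|-k\|\Delta\|^2 .$$

We may therefore assume that $\|\Delta\|\le2(M+K)/k$ and $r'^2-r^2\ge-2K\|\Delta\|$. Then $r'-r=O(1/r)$ and $r(e'-e)=\Delta+O(1/r)$. By (4),

$$F(w+\Delta)-F(w)\ge h(\Delta)-\omega\|\Delta\|-O(1/r).$$

Together with (3), this bounds the increase of $\Phi$ by $2\omega\|\Delta\|-k\|\Delta\|^2+O(1/r)\le\omega^2/k+O(1/r)$. ∎

## 3. Main results

We use the following conditions. The last two are the parameter conditions of [1].

- **(C1)** $\dim\mathcal H\ge2$, the set $C$ is bounded, closed and convex with more than one point, and $\mathrm{VI}(C,A)\neq\emptyset$.
- **(C2)** $A$ is Lipschitz continuous on bounded sets and pseudomonotone on an open set containing $C$. If $z_n\in C$, $z_n\rightharpoonup z$ and $\|Az_n\|\to0$, then $Az=0$.
- **(C3)** $\delta_n\ge1$, $\delta_n\to1$, $\xi_n\ge1$, $\rho_n\ge0$ and $\sum(\xi_n-1+\rho_n)<\infty$.
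- **(C4)** $\theta_n\in(0,1)$, $\theta_n\to0$, $\sum\theta_n=\infty$, $\epsilon_n>0$ and $\epsilon_n/\theta_n\to0$.

The last part of (C2) follows from sequential weak continuity on $C$. Let $x^*$ be the minimum-norm solution, and put

$$k=\frac{2-\sigma}{\sigma},\qquad G=\frac{\omega^2}{k},\qquad r_n=\|w_n\|,\qquad\Lambda_n=\log\frac1{\lambda_n}.$$

With $\alpha=\liminf n\theta_n\in[0,\infty]$, the two thresholds are

$$a_1=\frac{\sigma(2-\sigma)c}{G}=\frac{(2-\sigma)^2c}{\omega^2},\qquad a_2=\frac{(1+2\alpha)c}{G}=\frac{(1+2\alpha)(2-\sigma)c}{\sigma\omega^2}.$$

We will use one consequence of (C4) twice. Let $\Phi=\|\cdot\|^2-2F$, where $F$ is Lipschitz and $F(0)=0$. Since $w_n=(1-\theta_n)x_n+O(\theta_n)$,

$$\Phi(w_n)=\big(1-(2+o(1))\theta_n\big)\Phi(x_n)\qquad\text{as }n\to\infty,\ \|x_n\|\to\infty.\tag{5}$$

This holds uniformly over functions $F$ with a common Lipschitz constant.

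**Lemma 3.1.** *Assume (C1) and (C2). In Algorithm 1.1, the increment $\Delta_n=x_{n+1}-w_n$ satisfies (3) with $w=w_n$. If $q_n<1$, then*

$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-\sigma(2-\sigma)(1-q_n^2)\|w_n-y_n\|^2\qquad\text{for }z\in\{y_n,x^*\}.\tag{6}$$

**Proof.** The vector $-\Delta_n/\sigma$ is the orthogonal projection of $w_n-y_n$ onto $\mathbb R\eta_n$. Hence $\langle w_n-y_n,\Delta_n\rangle=-\|\Delta_n\|^2/\sigma$, and for every $z$,

$$\|x_{n+1}-z\|^2=\|w_n-z\|^2+2\langle y_n-z,\Delta_n\rangle-k\|\Delta_n\|^2.\tag{7}$$

Taking $z=0$ gives (3).

We have $\|w_n-y_n-\eta_n\|=q_n\|w_n-y_n\|$. If $q_n<1$, it follows that $d_n>0$ and $\|\Delta_n\|^2\ge\sigma^2(1-q_n^2)\|w_n-y_n\|^2$. Finally, the projection inequality and (2) give

$$\langle\eta_n,y_n-x^*\rangle=\langle w_n-\lambda_nAw_n-y_n,\,y_n-x^*\rangle+\lambda_n\langle Ay_n,y_n-x^*\rangle\ge0 .$$

Thus (7) implies (6). ∎

**Remark 3.1.** The distance to $x^*$ may increase when $d_n<0$. Lemma 3.4 of [1] is stated for all $n$, but its proof needs $d_n\ge0$. Under global Lipschitz continuity this holds for large $n$, which is enough for the convergence theorem there.

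The next lemma reduces convergence to excluding an escape to infinity. Its first part adapts the argument of [1] and a perturbation device used in [15].

**Lemma 3.2.** *Assume (C1)–(C4) in Algorithm 1.1. If $\limsup q_n<1$, then $x_n\to x^*$. Otherwise $\lambda_n\to0$ and $r_n\to\infty$.*

**Proof.** With $Q=\|x^*\|+\sup_n\epsilon_n/\theta_n$, we have

$$\|w_n-x^*\|\le(1-\theta_n)\|x_n-x^*\|+\theta_nQ.\tag{8}$$

Suppose that $\limsup q_n<1$. By (6) and (8) the iterates are bounded, so (1) and (C2) give $\inf\lambda_n>0$. For some $c_0>0$ and all large $n$,

$$\|x_{n+1}-x^*\|^2\le(1-\theta_n)\|x_n-x^*\|^2+\theta_nb_n,$$

where

$$b_n=2\langle x^*,x^*-w_n\rangle-c_0\|w_n-y_n\|^2/\theta_n+o(1).$$

Consider a subsequence on which $b_n$ is bounded below and $w_n\rightharpoonup z$. Along it, $\|w_n-y_n\|\to0$. We claim that $z\in\mathrm{VI}(C,A)$.

If $\liminf\|Ay_n\|=0$, the claim follows from (C2). Otherwise fix $x\in C$. The projection inequality gives $\langle Ay_n,x-y_n\rangle\ge-\varepsilon_n$ with $\varepsilon_n\to0$. The points $z_n=x+\varepsilon_nAy_n/\|Ay_n\|^2$ converge to $x$ and satisfy $\langle Ay_n,z_n-y_n\rangle\ge0$. Hence $\langle Az_n,z_n-y_n\rangle\ge0$ for large $n$, and $\langle Ax,x-z\rangle\ge0$ in the limit. By (2), the claim follows.

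Since $\langle x^*,x^*-z\rangle\le0$, we obtain $\limsup b_n\le0$. Lemma 2.1(ii) gives $x_n\to x^*$.

Now suppose that $\limsup q_n\ge1$. The sequence $\lambda_n$ converges by Lemma 2.1(i), and $q_n\lambda_{n+1}\le\kappa\delta_n\lambda_n$ forces its limit to be zero. Fix $T\ge Q$. For large $n$, the bound $\|w_n-x^*\|\le T$ implies $q_n<1$, and then $\|w_{n+1}-x^*\|\le T$ by (6) and (8). If $\liminf r_n<\infty$, the iterates would therefore be bounded and $q_n\to0$, a contradiction. ∎

We can now prove convergence below the thresholds.

**Theorem 3.1.** *Assume (C1)–(C4). Algorithm 1.1 converges strongly to $x^*$ from any starting points in each of the following cases:*

(i) *$\Gamma(A)<a_1$;*

(ii) *$\Gamma(A)<a_2$, and either $\rho_n\equiv0$ or $\sigma=1$.*

**Proof.** Suppose that convergence fails. By Lemma 3.2, $\Lambda_n\to\infty$, $r_n\to\infty$ and $\limsup q_n\ge1$. Let $R_n=\Phi(w_n)\sim r_n^2$, with $\Phi$ from Lemma 2.3. That lemma, Lemma 3.1 and (5) yield

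$$R_{n+1}\le\big(1-(2-o(1))\theta_{n+1}\big)\big(R_n+G+o(1)\big),\tag{9}$$

$$R_{n+1}\le\big(1-\sigma(2-\sigma)(1-q_n^2)+o(1)\big)R_n\qquad\text{if }q_n<1.\tag{10}$$

When $q_n>0$ and $n$ is large, (1) gives

$$\Lambda_{n+1}\ge\Lambda_n+c+\log q_n-o(1),\qquad \Lambda_n\le\log L_A(r_n)-\log q_n.\tag{11}$$

*Case (i).* Choose $\Gamma(A)<a'<a<a_1$. For sufficiently small $\varepsilon>0$, the number $b=(G+\varepsilon)/(c-2\varepsilon)$ satisfies

$$0<ab<\sigma(2-\sigma)(1-\varepsilon^2)<1 .$$

Define

$$V_n=\max\{R_n-b\Lambda_n,\ (1-ab)R_n\}.$$

We show that $V_{n+1}\le V_n$ for large $n$.

- If $q_n\ge e^{-\varepsilon}$, then $R_{n+1}\le R_n+G+\varepsilon$ and $\Lambda_{n+1}\ge\Lambda_n+c-2\varepsilon$. So the first entry does not increase. Also $\Lambda_n\le a'R_n$ by (11). Since $R_n\to\infty$,
$$(1-ab)R_{n+1}\le(1-ab)R_n+G+\varepsilon\le R_n-b\Lambda_n\le V_n .$$
- If $\varepsilon\le q_n<e^{-\varepsilon}$, then $R_n$ decreases by a fixed fraction by (10), while $\Lambda_n$ decreases by at most a constant. Both entries decrease.
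- If $q_n<\varepsilon$, then (10) gives $V_{n+1}\le R_{n+1}\le(1-ab)R_n\le V_n$.

This contradicts $V_n\ge(1-ab)R_n\to\infty$.

*Case (ii).* We first show that

$$\Lambda_n\ge(c-o(1))n.\tag{12}$$

Let $\rho_n\equiv0$ and fix $\varepsilon>0$. On steps with $q_n<e^{-\varepsilon}$, the decrease of $R_n$ tends to infinity by (10). All increases of $R_n$ are bounded by (9), and $R_n$ is eventually positive. These steps therefore have density zero, and on them $\Lambda_{n+1}\ge\Lambda_n-\log\xi_n$. On all other late steps, $\Lambda_{n+1}\ge\Lambda_n+c-2\varepsilon$. This proves (12).

Let $\sigma=1$. If $q_n<1$, then (6) gives $\|x_{n+1}-y_n\|\le q_n\|w_n-y_n\|$. In every case $r_{n+1}/r_n\le1+o(1)$ by (9). Hence $\log q_n\ge\log(r_{n+1}/r_n)-o(1)$, and summing (11) proves (12).

By (9) and Lemma 2.1(iii), $\limsup r_n^2/n\le G/(1+2\alpha)$. Infinitely many $n$ have $q_n\ge1/2$, and for these (11) and (12) give $\log L_A(r_n)\ge(c-o(1))n$. Thus $\Gamma(A)\ge a_2$, a contradiction. ∎

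The counterexamples rest on the following fact. A single value of $A$ can make the algorithm move across any supporting hyperplane of $C$, while the step size falls only by about the factor $\kappa$.

**Lemma 3.3.** *Fix $K>0$. Let $w_n=re$, where $e,v$ are orthonormal, and let $|t|\le K$. Put*

$$j=h(v)-\frac t\sigma,\qquad u=\frac{v+je/r}{\|v+je/r\|},$$

*and choose $y\in C$ with $\langle y,u\rangle=h(u)$. Suppose that $Ay=0$ and*

$$\lambda_nAw_n=w_n-y-\nu u,\qquad 0<\nu\le K.\tag{13}$$

*Then the point $x_{n+1}$ of Algorithm 1.1 depends continuously on $t$. As $r\to\infty$,*

$$x_{n+1}=w_n+tv+O(1/r),\qquad\|x_{n+1}\|^2=r^2+2th(v)-kt^2+O(1/r),\tag{14}$$

$$\Lambda_{n+1}\le\Lambda_n+c+O(1/r).\tag{15}$$

**Proof.** We have $y_n=P_C(y+\nu u)=y$ and $\eta_n=\nu u$. Therefore

$$x_{n+1}=w_n+\sigma\big(h(u)-\langle w_n,u\rangle\big)u .$$

Since $\langle w_n,u\rangle=j+O(r^{-2})$ and $h(u)=h(v)+O(1/r)$, the coefficient of $u$ is $t+O(1/r)$. This gives (14). Moreover, $q_n=\|w_n-y-\nu u\|/\|w_n-y\|=1+O(1/r)$, so (15) follows from (1). ∎

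We call such a step *steered*. A step with $Aw_n=Ay_n=0$ is called *idle*. It gives

$$x_{n+1}=Tw_n,\qquad T=(1-\sigma)I+\sigma P_C,\qquad\lambda_{n+1}\ge\rho_n.\tag{16}$$

**Theorem 3.2.** *Let $\mathcal H$ and $C$ be as in (C1), and fix parameters satisfying (C3) and (C4). Suppose that one of the following holds:*

(i) *$\sigma\ne1$, $\rho_n>0$, $\log(1/\rho_n)=O(\log n)$, $\theta_n\log^2n\to0$, and $a>a_1$;*

(ii) *$n\theta_n\to\alpha<\infty$ and $a>a_2$.*

*Then there are starting points and an operator $A$ satisfying (C2), with $A=0$ on $C$ and $\Gamma(A)\le a$, for which Algorithm 1.1 gives $\|x_n\|\to\infty$. If $C$ is a ball centred at the origin, $A$ can be chosen pseudomonotone on all of $\mathcal H$.*

**Proof.** We first construct a trajectory of steered steps, with $\nu=1$, and idle steps. We then define $A$ so that it produces this trajectory. Write $w_n=r_ne_n$. Throughout, the iterates have norm above a large constant $r_0$, as verified in Step 4.

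*Step 1. A nearly optimal loop.* Fix $G_0\in(0,G)$. Take a closed path on which the mean of $h(\dot g)$ is $\omega'$, close to $\omega$, and traverse it at speed $\omega'/k$. The mean of $2h(\dot g)-k\|\dot g\|^2$ is then $\omega'^2/k$. Slowing to a stop in short neighbourhoods of the corners gives a periodic $C^1$ curve $g$ on the sphere for which this mean is some $G'>G_0$. The function

$$\psi(s)=\int_0^s\big(2h(\dot g)-k\|\dot g\|^2-G'\big)$$

is periodic and $C^1$. The curve $s\mapsto-g(-s)$ has the same mean $G'$.

*Step 2. Tracking the loop.* Fix a small $\varepsilon>0$. Suppose that $\|e_n-g(s_n)\|\le K/r_n$ for a fixed $K$, and put $s_{n+1}=s_n+1/r_n$. The vector $r_n(g(s_{n+1})-e_n)$ is bounded, and its component along $e_n$ is $O(1/r_n)$. Write its orthogonal component as $t_0v$, with $t_0\ge0$ and a unit vector $v\perp e_n$. A *tracking step* is a steered step with this $v$ and any $t\in[t_0,t_0+\varepsilon/4]$.

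By (14),

$$\Big\|\frac{w_{n+1}}{1-\theta_{n+1}}-r_ng(s_{n+1})\Big\|\le\frac\varepsilon4+\epsilon_{n+1}+O(1/r_n).$$

So the tracking error remains $O(1/r)$, with a constant independent of $K$. For large $n$ and $r_0$ we even have

$$\|e_{n+1}-g(s_{n+1})\|\le\varepsilon/r_{n+1}.$$

We then say that $w_{n+1}$ is *on the loop*.

If $w_n$ is on the loop, then $tv=\dot g(s_n)+O(\varepsilon)$. Put $R_n=r_n^2-r_n\psi(s_n)$. By (14) and the definition of $\psi$,

$$\|x_{n+1}\|^2-\|x_{n+1}\|\psi(s_{n+1})=R_n+G'+O(\varepsilon)\ge R_n+G_0$$

when $\varepsilon$ is small and $r_0$ is large. Hence (5) gives

$$R_{n+1}\ge\big(1-(2+o(1))\theta_{n+1}\big)(R_n+G_0),\tag{17}$$

where $o(1)$ refers to $n,r_n\to\infty$.

*Step 3. Separation and resets.* Let $\zeta_i=\zeta i^{-2}$ with $\zeta>0$ small. We require

$$\|w_n-w_i\|\ge2\zeta_i\qquad(i<n).\tag{18}$$

We use two facts. First, a connected set cannot be covered by sets whose diameters sum to less than its own diameter, as one sees by projecting onto a line. Second, $\pi_{n+1}$ is monotone, so for fixed $x_n$ and large $n$,

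$$\|x_{n+1}(t)-x_{n+1}(t')\|\le2\|w_{n+1}(t)-w_{n+1}(t')\|.\tag{19}$$

In a late tracking step, the possible points $w_{n+1}(t)$ thus form a connected set of diameter at least $\varepsilon/16$. If $4\sum\zeta_i<\varepsilon/16$, some $t$ satisfies (18).

In case (i) we also use *resets*. A reset starts from $w_n$ on the loop and consists of three steps: a steered step with any $v\perp e_n$ and $t\in[0,K_1]$, an idle step, and a tracking step. By (14) and (16), for large $n$ and $r_0$,

$$w_{n+2}(t)=(1-\theta_{n+2})(1-\theta_{n+1})(1-\sigma)(w_n+tv)+O(1),\tag{20}$$

where the error bound does not depend on $K_1$. Choose $K_1$ so that these points form a set of diameter at least $1$.

By (19) and the Lipschitz continuity of $T$ and $\pi_{n+2}$, the point $w_{n+2}(t)$ is a Lipschitz function of $w_{n+1}(t)$, with a constant $K_2$ independent of $n$. Consider the values of $t$ for which $w_{n+1}(t)$ or $w_{n+2}(t)$ lies within $2\zeta_i$ of some $w_i$, $i\le n$. Their images $w_{n+2}(t)$ are covered by sets of total diameter at most $4(1+K_2)\sum\zeta_i$, which is less than $1$ for small $\zeta$. So some $t$ avoids all these values. Also $\|w_{n+2}-w_{n+1}\|\ge1$, since $|1-\sigma|<1$. Thus (18) is preserved.

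By (20), $e_{n+2}=\operatorname{sgn}(1-\sigma)\,g(s_n)+O(1/r_{n+2})$. If $\sigma<1$, put $s_{n+2}=s_n$. If $\sigma>1$, replace $g$ by $-g(-\,\cdot)$, change $\psi$ accordingly, and put $s_{n+2}=-s_n$. The third step is then defined and returns to the loop, with

$$r_{n+3}=(|1-\sigma|+o(1))\,r_n.\tag{21}$$

*Step 4. The schedule.* Having fixed the constants above and $r_0$, choose $N$ large. Start from a large multiple $x_0=x_1$ of $g(0)$, with $s_1=0$, and take $N$ tracking steps. As the multiple tends to infinity, $r_{n+1}/r_n\to1-\theta_{n+1}<1$ for $n\le N$. We may therefore assume that $r_1,\dots,r_{N+1}$ exceed $\log N$ and differ pairwise by at least $1$. Then (18) holds so far, and $w_{N+1}$ is on the loop.

In case (ii), continue with tracking steps forever. In case (i), perform a reset if $r_n\ge\log n$ and a tracking step otherwise, and repeat.

Fix $R_*$ so that $R_n\ge R_*$ implies $r_n\ge r_0+1$. For large $N$, (17) gives $R_{n+1}\ge(1-3\theta_{n+1})(R_n+G_0)$, so tracking steps on the loop preserve $R_n\ge R_*$. During a reset the norm stays above $\frac12|1-\sigma|\log N$. All the estimates above therefore remain valid.

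*Step 5. The step sizes.* In case (ii), (17) and Lemma 2.1(iii) give first $r_n\to\infty$ and then

$$\liminf r_n^2/n\ge G_0/(1+2\alpha).$$

By (15), $\Lambda_n\le(c+o(1))n$. Hence

$$\Lambda_n\le(a_0+o(1))r_n^2,\qquad\log n=o(r_n^2),\tag{22}$$

with $a_0=(1+2\alpha)c/G_0$.

In case (i), steered steps increase the norm by at most $1$, and resets reduce it by a fixed fraction. So $r_n\le\log n+2$ for large $n$. Then $\theta_{n+1}r_n^2\to0$, and by (17) each tracking step on the loop increases $R_n$ by at least $G_0-o(1)$. Resets therefore recur at intervals $O(\log^2n)$, and (21) gives $r_n\ge(|1-\sigma|-o(1))\log n$.

Let step $n$ be steered, and let $m<n$ be the last idle step. Then $r_{m+1}=(|1-\sigma|+o(1))\log n$. Consequently,

$$n-m\le\frac{r_n^2-(1-\sigma)^2\log^2n}{G_0}+o(\log^2n)\le\Big(\frac{\sigma(2-\sigma)}{G_0}+o(1)\Big)r_n^2 .$$

By (15) and (16), $\Lambda_n\le O(\log n)+(c+o(1))(n-m)$. Thus (22) holds at steered steps with $a_0=\sigma(2-\sigma)c/G_0$.

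In both cases $r_n\to\infty$, and hence $\|x_n\|\to\infty$. Taking $G_0$ close to $G$ makes $a_0\le a$.

*Step 6. The operator.* Put $\phi_n(x)=\max\{0,\,1-\|x-w_n\|/\zeta_n\}$ and

$$Ax=\sum_{n\text{ steered}}\phi_n(x)\,\frac{w_n-y_n-u_n}{\lambda_n}.$$

By (18), the supports of the $\phi_n$ are disjoint. Only finitely many of them meet any bounded set, and $A$ vanishes near $C$. So $A$ satisfies (C2) and takes the required values at all $w_n$ and $y_n$. Finally,

$$L_A(r)\le\max\{2r_n/(\lambda_n\zeta_n):\ n\text{ steered},\ r_n\le r+1\},$$

and (22) gives $\Gamma(A)\le a_0\le a$.

*Step 7. Balls.* Let $C=\{\|x\|\le\varrho\}$, so that $\omega=\varrho$. Let $J$ be the rotation by $\pi/2$ in a two-dimensional subspace $\Pi$, extended by zero on $\Pi^\perp$. Define

$$B=I-P_C-JZ,\qquad Zx=\min\Big\{\frac{(\|x\|-2\varrho)_+}{4},\,2\varrho\Big\}\frac{x}{\|x\|},\qquad Z0=0 .$$

The map $Z$ is $\frac14$-Lipschitz and vanishes on $2C$, while $P_C$ is locally $\frac12$-Lipschitz outside $2C$. Hence $P_C+JZ$ is nonexpansive and $B$ is monotone. Moreover, $B=0$ on $C$. For $w=re\in\Pi$ with $r\ge10\varrho$,

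$$w-pBw=\big(r-p(r-\varrho)\big)e+2p\varrho\,Je.\tag{23}$$

Repeat the construction in $\Pi$, with $g$ the unit circle traversed counterclockwise at speed $\varrho/k$. Always use $v=Je_n$. This may make $t_0$ negative off the loop, which Lemma 3.3 permits, but $t_0>0$ on the loop. After a reset with $\sigma>1$, shift $s_n$ by half a period instead of changing $g$.

For a steered step, prescribe $\lambda_nAw_n=p_nBw_n$ with

$$p_n=\frac{r_n}{r_n-\varrho+2\varrho j/r_n}=1+O(1/r_n).$$

By (23), $w_n-p_nBw_n$ is a positive multiple of $u$, of norm $2\varrho+O(1/r_n)$. So (13) holds with $y=\varrho u$.

Replace the idle step $n+1$ of a reset by the prescription

$$\lambda_{n+1}Aw_{n+1}=p_{n+1}Bw_{n+1},\qquad p_{n+1}=\min\{1/2,\lambda_n\}.$$

This number does not depend on $t$. The map $T$ becomes

$$Tw=w+\sigma(\varrho-\langle w,u\rangle)u,\qquad u=\frac{w-p_{n+1}Bw}{\|w-p_{n+1}Bw\|}.$$

By (23), $u=e+O(1/r)$, and $u$ has derivative $O(1/r)$. Thus $Tw=(1-\sigma)w+O(1)$, and $T$ has bounded derivative. Since $q_{n+1}\le2\lambda_n$ and $\lambda_{n+1}\ge\kappa\lambda_n/2$, we also have $\lambda_{n+2}\ge\min\{\kappa^2/4,\rho_{n+1}\}$. These properties are all that Steps 3–5 require of the idle step.

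Now put

$$A=\varphi B,\qquad\varphi=1+\sum_n\phi_n\,(p_n/\lambda_n-1).$$

The function $\varphi$ is positive, so $A$ is pseudomonotone on $\mathcal H$. The ratios $p_n/\lambda_n$ are at most $2/\lambda_n$ at steered steps and are bounded at the remaining steps. Hence (22) again gives $\Gamma(A)\le a$. ∎

We turn to Algorithm 1.2. Its correction is not an orthogonal projection of $w_n-y_n$, and a single step can be arbitrarily long.

**Theorem 3.3.** *Let $C$ be a bounded, closed and convex set with a point of maximal norm $M>0$. Fix parameters satisfying (C3) and (C4), and a nondecreasing unbounded function $\ell:[0,\infty)\to(0,\infty)$. Then there are starting points and a convex function whose gradient $A$ is constant on $C$ and satisfies $L_A\le\ell$, such that (VIP) has a unique solution and Algorithm 1.2 gives $\|x_n\|\to\infty$.*

**Proof.** Write the point of maximal norm as $-Mv$, with $\|v\|=1$. We take $Ax=\varphi(\langle x,v\rangle)v$, where $\varphi$ is continuous, nondecreasing, and equal to $1$ on $(-\infty,M+1]$. Then $A$ is the gradient of a convex function, and $-Mv$ is the unique solution. All iterates will lie on $\mathbb Rv$, which we identify with $\mathbb R$. By (C3), $\lambda_n\le\bar\lambda$ for a constant $\bar\lambda$ independent of $A$.

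Choose $x_0=x_1$ so large that $w_1\ge2(M+1)$ and $\ell(w_1/2)\ge4+4/\lambda_1$. Given $w_n$ and $\lambda_n$, prescribe

$$\varphi(w_n)=1+\nu_n+\frac{w_n+M}{\lambda_n},\qquad0<\nu_n\le\min\{1,1/\lambda_n\}.$$

Then $w_n-\lambda_n\varphi(w_n)<-M$. Hence $y_n=-M$ and $H_n=\{x:\langle x,v\rangle\ge-M\}$. We compute

$$\eta_n=-\lambda_n\nu_n,\qquad d_n=-\frac{w_n+M}{\lambda_n\nu_n},\qquad x_{n+1}=w_n+\frac{\sigma(w_n+M)}{\nu_n}.$$

Also $q_n\le2$, so $\lambda_{n+1}\ge\kappa\lambda_n/2$.

As $\nu_n\to0$, we have $w_{n+1}\to\infty$ while $\varphi(w_n)$ stays bounded. Choose $\nu_n$ so small that

$$w_{n+1}\ge2w_n,\qquad w_{n+1}\ge\bar\lambda\,\varphi(w_n),\qquad\ell(w_{n+1}/2)\ge4+\frac8{\kappa\lambda_n}.$$

The second inequality ensures $\varphi(w_{n+1})\ge\varphi(w_n)$. Let $\varphi$ be affine on each interval $[w_n/2,w_n]$ and constant on the remaining intervals. Its slope on $[w_n/2,w_n]$ is at most

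$$2\varphi(w_n)/w_n\le4+4/\lambda_n\le\ell(w_n/2).$$

Thus $L_A\le\ell$, while $w_n\to\infty$ and $x_n\to\infty$. ∎

**Remark 3.2.** Both failures use negative values of $d_n$. If $d_n$ is replaced by $\max\{d_n,0\}$ in Algorithm 1.1, then (7) gives $\|x_{n+1}-x^*\|\le\|w_n-x^*\|$ for all $n$. The iterates are then bounded by (8), and the proof of Lemma 3.2 gives convergence under (C1)–(C4) with no growth restriction.

## 4. Examples

**Example 4.1.** In [1, Example 4.2], $C$ is the unit ball of $L^2([0,1])$ and $Ax=(1.5-\|x\|)x$. This operator is neither Lipschitz continuous nor pseudomonotone on the whole space. It is pseudomonotone on the open ball of radius $1.5$, and $\|Ax\|\ge\|x\|/2$ on $C$. Thus (C2) holds. Since $L_A(r)\le1.5+2r$, we have $\Gamma(A)=0$, and Theorem 3.1 proves convergence of Algorithm 1.1 on this problem.

**Example 4.2.** Keep the unit ball and the parameters of that experiment:

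$$\sigma=1.5,\qquad\kappa=0.4,\qquad\theta_n=\frac1{n+1},\qquad\rho_n=\frac1{(n+1)^{1.1}}.$$

The exact threshold for $\Gamma(A)$ is $a_1=\frac14\log2.5\approx0.229$. With $\rho_n\equiv0$ it becomes $a_2=\log2.5\approx0.916$. The summable additive increments therefore lower the threshold by a factor of four. Both values are sharp among operators that are pseudomonotone on the whole space. On the same ball, Algorithm 1.2 can diverge for a monotone operator with $L_A(r)\le\log\log(r+3)$.

**Example 4.3.** Let $C$ be an equilateral triangle with unit sides. By Lemma 2.2, $\omega^2=1/4$ when $\mathcal H=\mathbb R^2$, and $\omega^2=1/3$ when the same triangle lies in $\mathbb R^3$. Adding a variable that is constrained to be zero multiplies both thresholds by $3/4$.

## 5. Conclusions

On bounded feasible sets, the two algorithms of [1] need very different assumptions on the operator. The projection and contraction algorithm tolerates Gaussian growth of the Lipschitz constant, and we have found the exact coefficient in two parameter regimes. The subgradient extragradient algorithm tolerates no unbounded growth on compact sets or balls.

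We have not decided what happens exactly at the thresholds, or in the parameter regimes outside Theorem 3.2. For sets other than centred balls, the operators in that theorem are shown to be pseudomonotone only near $C$. Whether global monotonicity raises the thresholds also remains open.
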